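# Kinks Set the Worst Case Exponent for Contraction Fixed Points, and Adaption Lowers It for Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the worst case complexity of the equation $V=f(u_1+\beta E_1V,\dots,u_m+\beta E_mV)$ depends on the *quasilinear function* $f$. The payoffs $u_k$ lie in a weighted Sobolev space of functions of $d$ variables, and the conditional expectations $E_k$ are known but arbitrary. For every convex $f$ we find the exact *strong exponent*, i.e., the infimum of $p$ such that $C\varepsilon^{-p}$ payoff values determine $V$ at a point to within $\varepsilon$ for all $d$. It depends on $f$ only through the Rényi capacity of the subdifferentials of $f$. Kinks leave the exponent unchanged up to a critical discount factor and raise it beyond that point, and adaption does not help. For Shapley's stochastic games and for min–max functions we find both the adaptive and the nonadaptive exponent. They can differ by an arbitrarily large factor.

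## 1 Introduction

This paper is about computing the solution of

$$V=f(u_1+\beta E_1V,\dots,u_m+\beta E_mV) \tag{1}$$

at a point of $[0,1]^d$. Here $\beta\in(0,1)$, the $E_k$ are conditional expectations, and $f$ is quasilinear, meaning that it is monotone and commutes with the addition of constants. Linear $f$ occur in asset pricing, the maximum gives Bellman's equation, and smoothed maxima occur in discrete choice. The value of a matrix game gives Shapley's equation [21].

For Lipschitz data, deterministic algorithms suffer from the curse of dimensionality [5]. Rust [19] removed it by randomization, under conditions on the transitions which Bray [3] showed to be restrictive. Rust, Traub and Woźniakowski [20] introduced the class (1) and proved strong tractability in the worst case for the weighted Sobolev spaces of [22]. Their argument needs the iterates to stay bounded in such a space, and they point out that the kinks of the maximum stand in the way. In the 1998 version, to which we refer, this is verified when all $E_k$ coincide and have a smooth density. The equation is then linear in $V$, and $f$ has no effect on the exponent.

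We ask whether kinks really make the problem harder, and which feature of $f$ measures the effect. As in [20], the transitions are known and anything that depends only on them may be precomputed. We assume nothing about their smoothness or size, or about the smoothness of $V$.

The weights of the space determine a rate $r\in[1/2,1]$. For every convex $f$ we prove that the strong exponent is

$$\frac{1}{r-\frac12+\theta_f}. \tag{2}$$

Subgradients of $f$ are probability vectors, so each subdifferential can be read as a communication channel with $m$ outputs. The number $\theta_f\in(0,1/2]$ is found by balancing the capacity of these channels against the discount factor. If $f$ is differentiable then $\theta_f=1/2$ for every $\beta$. For the maximum, $\theta_f=\min(1/2,\ln(1/\beta)/\ln m)$. For example, take $m=2$, $\beta=0.95$ and weights $1/d$. The exponent is $2$ for the smoothed maximum, however slight the smoothing, and about $13.5$ for the maximum.

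It is classical that adaptive sampling does not help for linear problems on a ball [23]. We show that it does not lower the exponent for convex $f$ either, but that it does for games. If the players have $m_1$ and $m_2$ actions, the nonadaptive exponent is that of Bellman's equation with $m_1m_2$ actions. The adaptive exponent is that with $\max(m_1,m_2)$ actions. This resembles the square root saved by alpha–beta pruning under perfect move ordering [13], but here the saving holds in the worst case.

Apart from [20], the closest work is that of Long and Han [14]. They treat the maximum with a finite horizon, noisy payoffs from a reproducing kernel Hilbert space, and known transitions, and they bound the minimax error on both sides by a variational quantity. Error bounds in $L_q$ appear in [17] and [26], with constants depending on density ratios or on the number of states. In planning by simulation, the exponent $\ln m/\ln(1/\beta)$ arises from hiding a payoff in a tree [12], and the threshold $m\beta^2=1$ appears for open loop planning in [4]. In that setting smoothing is exploited in [9], polynomial randomized algorithms are given in [1], and the dependence on dimension and horizon is studied in [2]. We know of no earlier determination of the exponent in terms of $f$, or of the gain from adaption.

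Section 2 defines the problem and the capacity. Section 3 presents the algorithms and Section 4 the lower bounds. They are applied to convex functions in Section 5 and to games in Section 6.

## 2 Quasilinear Functions and Their Kinks

Let $m\ge2$. In $\mathbb R^m$, let $e_k$ be the unit vectors, $e=(1,\dots,1)$, $|y|=\max_k|y_k|$, and let $\Delta$ be the set of probability vectors. For $w\in\Delta$ put $|y|_{q,w}=(\sum_kw_k|y_k|^q)^{1/q}$.

A function $f:\mathbb R^m\to\mathbb R$ is *quasilinear* if it is nondecreasing in each argument and $f(x+ae)=f(x)+a$ for all real $a$. It follows that $|f(x)-f(y)|\le|x-y|$.

Let $S=[0,1]^d$ and $E_kV(s)=\int_SV(t)p_k(t|s)\,dt$, where the $p_k$ are Markov transition densities and each $E_k$ preserves continuity. Write $EV=(E_1V,\dots,E_mV)$. For continuous $u:S\to\mathbb R^m$ let $V_u$ solve (1), and put $Q_u=u+\beta EV_u$. Then $V_u=f(Q_u)$, and

$$\|V_u-V_v\|_\infty\le\|Q_u-Q_v\|_\infty\le\frac{\|u-v\|_\infty}{1-\beta}. \tag{3}$$

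Let $F_d$ be the weighted Sobolev space with reproducing kernel

$$K_d(x,t)=\prod_{j=1}^d\bigl(1+\gamma_{d,j}\min(x_j,t_j)\bigr),\qquad 1\ge\gamma_{d,1}\ge\dots\ge\gamma_{d,d}\ge0 .$$

We assume that the weights are not all zero and that $\sup_d\sum_j\gamma_{d,j}<\infty$. The last condition is needed already for integration [18, 22], and it makes the kernels uniformly bounded. Put

$$p_\gamma=\inf\Bigl\{\tau>0:\ \sup_d\sum_j\gamma_{d,j}^\tau<\infty\Bigr\},\qquad r=\frac1{\max(1,2p_\gamma)},\qquad P(\theta)=\frac1{r-\frac12+\theta}.$$

We write $\|\cdot\|$ for the Hilbert norms of $F_d$ and $F_d^m$, and $U_R$ for the ball of radius $R$ about zero in $F_d^m$. In [20] the error is scaled by a Sobolev norm of $V_u$. Kinks can make that norm infinite, so we use the absolute error on $U_R$.

**Definition 1:** The *strong exponent* $p^{\rm ad}$ is the infimum of those $p$ for which, for every $R$, there is a $C$ with the following property. For all $d$, all densities, all $s\in S$ and all $\varepsilon\in(0,1)$, some deterministic algorithm computes $V_u(s)$ to within $\varepsilon$ for every $u\in U_R$ from the values of $u$ at no more than $C\varepsilon^{-p}$ points. The exponent $p^{\rm non}$ is defined in the same way, with points that do not depend on $u$. $\square$

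Below, $C$ denotes various constants. They may depend on $f,\beta,R$, the weights and fixed auxiliary parameters, but never on $d$, the densities, $s$, $u$ or the accuracy.

Let $\partial f(x)$ be the generalized gradient of Clarke [6]. It is a compact subset of $\Delta$, and for convex $f$ it is the usual subdifferential.

**Definition 2:** For a nonempty compact $G\subset\Delta$ and $\theta\in[0,1)$, put $\alpha=1/(1-\theta)$ and

$$\kappa(\theta,G)=\max_\nu\sum_{k=1}^m\Bigl(\int_Gg_k^{\alpha}\,d\nu(g)\Bigr)^{1/\alpha},\qquad \kappa_f(\theta)=\sup_x\kappa(\theta,\partial f(x)), \tag{4}$$

where $\nu$ runs over the probability measures on $G$. Let

$$\theta_f=\max\{\theta\in[0,1/2]:\ \beta\kappa_f(\theta)\le1\}.\qquad\square$$

The number $\theta^{-1}\ln\kappa(\theta,G)$ is the Rényi capacity of order $\alpha$ of the channel which turns the input $g\in G$ into the output $k$ with probability $g_k$, see [7].

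By Hölder's inequality, $\kappa_f$ is nondecreasing and log-convex, and

$$1\le\kappa(\theta,G)\le m^\theta\max_{g\in G}\|g\|_{\ell_\alpha}\le m^\theta. \tag{5}$$

Hence $\theta_f$ is well defined and positive, and $\beta\kappa_f(\theta)<1$ for $\theta<\theta_f$. For $\theta>0$ we have $\kappa(\theta,G)=1$ iff $G$ is a single point. Here are some examples.

1. *Smooth functions.* If $f$ is continuously differentiable then $\kappa_f=1$ and $\theta_f=1/2$. This covers linear functions and the smoothed maximum $\sigma\ln\sum_k\exp(x_k/\sigma)$. It also covers the social surplus functions $\mathbb E\max_k(x_k+\sigma\xi_k)$, where $\sigma>0$ and $\xi$ has a density, since ties then have probability zero.

2. *Max function.* Here $\partial f(0)=\Delta$, and the uniform measure on the $e_k$ gives $\kappa_f(\theta)=m^\theta$. Thus $\theta_f=\vartheta(m)$, where
$$\vartheta(j)=\min\Bigl(\frac12,\frac{\ln(1/\beta)}{\ln j}\Bigr).$$

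3. *Max function with errors.* Suppose that with probability $\rho$ the chosen action is replaced by a random one, so that $f(x)=(1-\rho)\max_kx_k+\rho\sum_kx_k/m$. Let $g=(1-\rho)e_1+\rho e/m$. By (5) and symmetry, $\kappa_f(\theta)=m^\theta\|g\|_{\ell_\alpha}$.

We use the capacity through the following form of the known identity between capacity and radius [7]. The vector $w$ will give upper bounds and $Y$ will give lower bounds.

**Lemma 1** *Let $\theta\in(0,1)$, $q=1/\theta$ and $\kappa=\kappa(\theta,G)$. There is a $w\in\Delta$ with $|\langle g,y\rangle|\le\kappa|y|_{q,w}$ for all $g\in G$ and $y\in\mathbb R^m$. There is also a random vector $Y\ge0$ with finitely many values such that $\mathbb EY_k^q\le1$ for all $k$, and always $\max_{g\in G}\langle g,Y\rangle\ge\kappa$.*

**Proof:** By Carathéodory's theorem the maximum in (4) is attained at a finitely supported $\nu$. Put $a_k=\int g_k^\alpha d\nu$. If $a_k=0$ then $g_k=0$ on $G$, because $a^{1/\alpha}$ has infinite slope at zero. For such $k$ put $w_k=Y_k=0$ and omit them below.

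Moving mass towards a point $g\in G$ cannot increase the sum in (4). Differentiating, we get

$$\psi(g):=\sum_kg_k^\alpha a_k^{-\theta}\le\kappa .$$

Since $\int\psi\,d\nu=\kappa$, equality holds on the support of $\nu$. With $w_k=a_k^{1/\alpha}/\kappa$, Hölder's inequality gives

$$|\langle g,y\rangle|\le\psi(g)^{1/\alpha}\Bigl(\sum_ka_k^{1/\alpha}|y_k|^q\Bigr)^\theta\le\kappa|y|_{q,w}.$$

Now draw $g$ from $\nu$ and put $Y_k=(g_k^\alpha/a_k)^\theta$. Then $\mathbb EY_k^q=1$ and $\langle g,Y\rangle=\psi(g)=\kappa$. $\square$

## 3 Algorithms

In this section $\theta\in(0,1/2)$ and $q=1/\theta$. For a probability measure $\mu$ on $S$ put $\|h\|_{q,\mu}=(\int|h|^qd\mu)^{1/q}$.

Our algorithms interpolate the payoffs and solve (1) for the interpolant. For a finite $T\subset S$, let $\Pi_Tu$ be the element of least norm in $F_d^m$ which agrees with $u$ on $T$. The map $\Pi_T$ is an orthogonal projection.

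To choose $T$ we combine a weighted sparse grid, as in [24], with the following consequence of [8, Theorem 1]. There is an absolute constant $c_0$ such that, for a separable Hilbert space with kernel $K$, a measure $\mu$ with $\int K(x,x)\,d\mu\le\sigma^2$, and an integer $j\ge1$, there are $c_0j$ points for which

$$\|h\|_{L_2(\mu)}\le2\sigma j^{-1/2}\|h\|\quad\text{whenever $h$ vanishes at these points.} \tag{6}$$

**Lemma 2** *Let $\tau\in(1/2,1]$ satisfy $\sup_d\sum_j\gamma_{d,j}^\tau<\infty$. For every $n\ge1$ there is a set $T_0$ of at most $Cn$ points such that*

$$\|h\|_\infty\le\sigma\|h\|,\qquad \sigma=Cn^{1/2-1/(2\tau)},$$

*for all $h\in F_d^m$ vanishing on $T_0$. For every $\mu$ and $j$ there is a set $T(\mu,j)$ of at most $c_0j$ points such that $\|h\|_{q,\mu}\le2\sigma j^{-\theta}\|h\|$ if $h$ vanishes on $T_0\cup T(\mu,j)$.*

**Proof:** Since $q\ge2$, it suffices to treat scalar $h$. The univariate space with weight $\gamma$ has the orthonormal Faber–Schauder basis. Level $0$ consists of the constant $1$, with node $0$. Level $1$ consists of $\sqrt\gamma\,x$, with node $1$. Level $l\ge2$ consists of $2^{l-2}$ nonoverlapping hat functions of height $\sqrt\gamma\,2^{-l/2}$, with nodes at their peaks. A coefficient of level $l$ is a linear combination of values at nodes of levels at most $l$.

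Take tensor products. For $l\in\mathbb N_0^d$ put

$$a_l=\prod_{j:\,l_j>0}2^{l_j-1},\qquad b_l=\prod_{j:\,l_j>0}\gamma_{d,j}4^{1-l_j}.$$

Level $l$ has at most $a_l$ nodes, and the squares of its basis functions sum to at most $a_lb_l$ at each point. Moreover,

$$\sum_la_lb_l^\tau=\prod_j\Bigl(1+\frac{\gamma_{d,j}^\tau}{1-2^{1-2\tau}}\Bigr)\le C.$$

The set $\Lambda=\{l:b_l^\tau\ge1/n\}$ is downward closed. Let $T_0$ consist of the nodes of its levels, so that $|T_0|\le Cn$. If $h$ vanishes on $T_0$ then so do its coefficients at these levels. Hence

$$|h(x)|^2\le\|h\|^2\sum_{l\notin\Lambda}a_lb_l\le Cn^{1-1/\tau}\|h\|^2.$$

The functions vanishing on $T_0$ therefore form a space whose kernel is at most $\sigma^2$ on the diagonal. Apply (6) to that space and use $\|h\|_{L_q}\le\|h\|_\infty^{1-2\theta}\|h\|_{L_2}^{2\theta}$. $\square$

We relate the fixed point problem to approximation through the inequality

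$$|V_u(s)-V_v(s)|\le C\|u-v\|_{q,\mu},\qquad u,v\in U_R. \tag{7}$$

We say that (7) holds *uniformly* if, for all $R$, $d$, densities and $s$, one probability measure $\mu$ serves for all $u$ and $v$. We say that it holds *pointwise* if $\mu=\mu_v$ may also depend on $v$.

**Theorem 1** *If (7) holds uniformly then $p^{\rm non}\le P(\theta)$. If it holds pointwise then $p^{\rm ad}\le P(\theta)$.*

**Proof:** We obtain error $C\sigma n^{-\theta}$ from $Cn$ points. This suffices, since $1/(2\tau)$ in Lemma 2 can be taken arbitrarily close to $r$.

In the uniform case, sample on $T=T_0\cup T(\mu,n)$ and return $V_v(s)$ with $v=\Pi_Tu$.

In the pointwise case let $n=2^J$, sample on $T=T_0$, and proceed in rounds. A round starts with the candidate $v=\Pi_Tu$ and with $T^0=T$. For $l=1,\dots,J$ it samples on $T^l=T^{l-1}\cup T(\mu_v,2^l)$ and computes

$$h_l=\Pi_{T^l}u-\Pi_{T^{l-1}}u .$$

As soon as $\|h_l\|^2>R^22^l/n$, the round is abandoned and a new one starts with $T=T^l$. If a round is completed, we return $V_v(s)$.

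A round abandoned at step $l$ uses at most $2c_02^l$ points. By orthogonality it increases $\|\Pi_Tu\|^2$ by more than $R^22^l/n$. Since $\|\Pi_Tu\|\le R$, the abandoned rounds together use at most $2c_0n$ points. So some round is completed, and it too uses at most $2c_0n$ points.

In the completed round $h_l$ vanishes on $T^{l-1}$. Lemma 2 gives

$$\|h_l\|_{q,\mu_v}\le4\sigma2^{-l\theta}\|h_l\|\le4\sigma R\,n^{-\theta}(2^l/n)^{1/2-\theta},\qquad \|u-\Pi_{T^J}u\|_{q,\mu_v}\le2\sigma R\,n^{-\theta}.$$

Summing the geometric series, we get $\|u-v\|_{q,\mu_v}\le C\sigma n^{-\theta}$. Now use (7). $\square$

The measures in (7) will come from Markov chains. Given a Borel map $w:S\to\Delta$, start at $s_0=s$. At time $t$ choose $k$ with probability $w_k(s_t)$, and draw $s_{t+1}$ from $p_k(\cdot|s_t)$. Let $\pi_t$ be the law of $s_t$.

**Lemma 3** *Let $\lambda=\beta\kappa\in(0,1)$. If bounded Borel functions $D,h\ge0$ satisfy $D\le\kappa|he+\beta ED|_{q,w}$ at every point, then*

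$$D(s)\le\frac{\kappa}{1-\lambda}\|h\|_{q,\mu},\qquad \mu=(1-\lambda)\sum_{t\ge0}\lambda^t\pi_t .$$

**Proof:** The inequalities of Minkowski and Jensen give $D\le\kappa h+\lambda(\sum_kw_kE_k(D^q))^{1/q}$. By convexity of the $q$th power,

$$D^q\le(1-\lambda)\Bigl(\frac{\kappa h}{1-\lambda}\Bigr)^q+\lambda\sum_kw_kE_k(D^q).$$

Iterate this inequality. $\square$

We now show that the nonadaptive algorithm also has polynomial arithmetic cost. For this we derandomize the multilevel scheme of [1]. Write $v=\Pi_Tu=\sum_{i\le I}y_i\psi_i$ with orthonormal $\psi_i$ and $I\le m|T|$. The vector $y$ is the product of a precomputed matrix and the data. Round it towards zero, by bisection, to a grid of mesh $\varepsilon/\sqrt I$. By (3) this changes $V_v$ by at most $C\varepsilon$, and it leaves $\exp(O(I\ln(2I/\varepsilon)))$ possible functions $v$.

For each such $v$ and an integer $M$, define random estimates by $X_0=0$ and

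$$X_l(t)=f\Bigl(\Bigl[v_k(t)+\beta\sum_{j=1}^{l-1}M^{j-l}\sum_{i=1}^{M^{l-j}}\bigl(X_j(t_{kji})-X_{j-1}(t_{kji})\bigr)\Bigr]_{k=1}^m\Bigr).$$

The $t_{kji}$ are independent draws from $p_k(\cdot|t)$, and each $X$ on the right is a fresh recursive call. By induction there are at most $(4mM)^l$ calls in all.

Let $\eta_l$ be the supremum over $t$ of the root mean square of $X_l(t)-V_v(t)$. The mean of the double sum telescopes to $E_k(\mathbb EX_{l-1})(t)$. Separating bias from variance, we obtain

$$\eta_l\le\beta\eta_{l-1}+\sqrt m\sum_{j=1}^{l-1}M^{(j-l)/2}(\eta_j+\eta_{j-1}).$$

If $M$ is large in terms of $m$ and $\beta$, induction gives $\eta_l\le C((1+\beta)/2)^l$. Thus $\eta_l\le\varepsilon/2$ for some $l=O(\ln(2/\varepsilon))$.

Take the median of $O(I\ln(2I/\varepsilon))$ independent runs. By the inequalities of Chebyshev and Hoeffding and a union bound, with positive probability it is within $\varepsilon$ of $V_v(s)$ for all rounded $v$ at once. The points drawn do not depend on $v$, so we may fix a good outcome and precompute the $\psi_i$ there. We have proved the following.

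**Corollary 1** *The nonadaptive algorithm of Theorem 1 can be carried out with at most $C\varepsilon^{-p_1}$ arithmetic operations, comparisons, evaluations of $f$ and precomputed numbers, where $p_1$ is independent of $d$ and of the densities.*

The precomputation is not constructive. We make no claim about the best $p_1$, or about the arithmetic cost of the adaptive algorithm.

## 4 Lower Bounds

It is convenient to work with *finite models*. Such a model has finitely many states $i$, stochastic matrices $P_1,\dots,P_m$, and a location $z(i)\in S$ for each state. Locations may coincide. The payoff at state $i$ is $u(z(i))$.

Every finite model can be imitated by continuous densities. Indeed, let $\eta>0$. Since $U_R$ is equicontinuous, there are disjoint closed balls $B_i\subset S$ on which $|u-u(z(i))|\le(1-\beta)\eta$ for all $u\in U_R$. Take continuous densities $\rho_i$ supported in $B_i$, and a continuous partition of unity with $\chi_i=1$ on $B_i$. Put

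$$p_k(t|s)=\sum_{i,j}\chi_i(s)P_k(i,j)\rho_j(t).$$

Let $D$ be the largest difference between $V_u$ on a ball $B_i$ and the finite model's fixed point at $i$. Then $D\le(1-\beta)\eta+\beta D$, so $D\le\eta$. As $\eta$ is arbitrary, it suffices to prove lower bounds for finite models.

Next we construct payoffs that a given sample cannot detect. Counting sign patterns for such a purpose goes back to Warren, and we follow its use in [15]. We need the fact that $N$ real polynomials of degree at most $D$ in $k$ variables, $2\le k\le N$, have at most $(50DN/k)^k$ sign patterns [16, Theorem 6.2.1].

**Lemma 4** *Let $\delta\in(0,1)$. For arbitrarily large $N$ there exist $d$, a number $b\ge N^{1/2-r-\delta}$, points $z_1,\dots,z_N\in S$, functions $\varphi_1,\dots,\varphi_N\in F_d$ and a nonempty set $Z\subset\{1,\dots,N\}$ such that*

$$\varphi_i(0)=0,\qquad\varphi_i(z_j)=b\,\mathbf 1_{i=j},\qquad\Bigl\|\sum_iy_i\varphi_i\Bigr\|\le\|y\|_{\ell_2}, \tag{8}$$

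*and the following holds. For every set $T$ of at most $N^{1-\delta}$ points, among the functions in the unit ball of $F_d$ which vanish on $T\cup\{0\}$ there are*

*(a) a function $h$ with $\sum_{i\in Z}h(z_i)\ge b\sqrt N/4$,*

*(b) a function $h$ with $h(z_j)=b/100$ for one $j\in Z$, and $h(z_i)=0$ for all other $i\in Z$.*

**Proof:** Let $W_T\subset\mathbb R^N$ be spanned by the vectors $(\varphi_i(t))_i$, $t\in T$. We first arrange (8) together with the property

$$\{i:|v_i|\ge1\}\text{ differs from }Z\text{ in at least }N/4\text{ indices, for all such }T\text{ and all }v\in W_T. \tag{9}$$

Suppose $r=1$. Fix $d$ with $\gamma_{d,1}>0$. Let the $\varphi_i$ be the normalized hat functions of the first variable on $N$ equal intervals, with peaks at $z_i$. Then $b=\frac12\sqrt{\gamma_{d,1}/N}$. A vector in $W_T$ has at most $|T|$ nonzero entries, so $Z=\{1,\dots,N\}$ satisfies (9) for large $N$.

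Suppose $r<1$, so that $p_\gamma=1/(2r)$. Fix $\tau<p_\gamma$ with $1/(2\tau)<r+\delta$, and an integer $\ell>1/\delta$. By the definition of $p_\gamma$, there are arbitrarily large $j$ with $\gamma_{d,j}\ge j^{-1/\tau}$ for some $d\ge j$. Hence there are arbitrarily large powers $M$ of two with $\gamma:=\gamma_{d,\ell M}\ge(2\ell M)^{-1/\tau}$ for some $d$.

Let $H_1,\dots,H_{M-1}\in\{\pm1\}^M$ be mutually orthogonal Hadamard rows with zero sums. Split the first $\ell M$ coordinates of $x$ into groups $x^{(1)},\dots,x^{(\ell)}$ of length $M$. For the $N=(M-1)^\ell$ indices $i=(i_1,\dots,i_\ell)$ put

$$\varphi_i(x)=\prod_{a=1}^\ell\sqrt{\gamma/M}\,\langle H_{i_a},x^{(a)}\rangle .$$

Let the $a$th group of $z_i$ be $(1+H_{i_a})/2$, and let its remaining coordinates be zero. The products of $\ell$ distinct variables among the first $\ell M$ are orthogonal in $F_d$ and have norms at most $\gamma^{-\ell/2}$. This gives (8) with $b=(\gamma M/4)^{\ell/2}$, which exceeds $N^{1/2-r-\delta}$ for large $M$.

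Let $n=\lfloor\zeta N/(\ell M+1)\rfloor$ with a small fixed $\zeta>0$. Then $n\ge N^{1-\delta}$ for large $M$. For $v\in W_T$ and $|T|\le n$, the numbers $v_i^2-1$ are polynomials of degree $2\ell+2$ in $n(\ell M+1)$ variables, namely the coordinates of the points and the coefficients of $v$. The number of possible sets $\{i:|v_i|\ge1\}$ is thus at most $(50(2\ell+2)/\zeta)^{\zeta N}$, which is at most $2^{N/10}$ for small $\zeta$. At most $2^{0.82N}$ sets lie within distance $N/4$ of any one of them. So some $Z$ satisfies (9). Taking $v=0$ shows that $Z$ is nonempty.

The indicator vector of $Z$ has distance at least $\sqrt N/4$ from $W_T$, since otherwise twice its best approximation would violate (9). So there is a unit vector $y\perp W_T$ with $\sum_{i\in Z}y_i\ge\sqrt N/4$. Then $h=\sum y_i\varphi_i$ proves (a).

For (b), suppose that every $e_j$, $j\in Z$, has distance less than $1/100$ from the space $W^j=W_T+\operatorname{span}\{e_i:i\in Z,\ i\ne j\}$. Then there are $v^j\in W_T$ with

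$$(v_j^j-1)^2+\sum_{i\notin Z}(v_i^j)^2<10^{-4}.$$

Put $v=10\sum_{j\in Z}\xi_jv^j$ with independent standard normal $\xi_j$. For $j\in Z$ the entry $v_j$ has standard deviation at least $9.9$, so $\mathbb P(|v_j|<1)<0.1$. Also $\sum_{i\notin Z}\mathbb Ev_i^2\le N/100$. The expected number of differences in (9) is therefore below $0.11N$, a contradiction. Hence for some $j\in Z$ there is a $y\perp W^j$ with $\|y\|_{\ell_2}\le1$ and $y_j=1/100$. Take $h=\sum y_i\varphi_i$. $\square$

**Theorem 2** *Let $f$ be quasilinear.*

*(i) We have $p^{\rm ad}\ge P(1/2)=1/r$.*

*(ii) Let $\theta\in(0,1/2)$. Suppose there are $x\in\mathbb R^m$ and a random vector $Y\ge0$ with finitely many values such that $\mathbb EY_k^{1/\theta}\le1$ for all $k$, and always*

$$f(x+\beta aY)\ge f(x)+a\qquad\text{for }a\in[0,1]. \tag{10}$$

*Then $p^{\rm ad}\ge P(\theta)$.*

*(iii) Suppose that $f$ is positively homogeneous, and that for each $k$ there is a $\xi^k\in[0,1]^m$ with $f(\xi^k+ae_k)=a$ for $a\in[0,1]$. Then $p^{\rm non}\ge P(\vartheta(m))$.*

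**Proof:** We use Lemma 4. In each case we build a finite model. Then, given an algorithm using at most $N^{1-\delta}$ points, we find two payoffs in a ball of fixed radius which it cannot distinguish. Their fixed points at the initial state will differ by at least

$$\frac{b\,N^{-\theta}}{C\ln N} \tag{11}$$

for the relevant $\theta$. The exponent is then at least $(1-\delta)/(r-\frac12+\theta+\delta)$, and we let $\delta\to0$. Each model contains an absorbing state located at the origin.

(i) The initial state is located at the origin. Under every $P_k$ it moves to a state located at $z_i$, with $i$ uniform in $Z$, and then to the absorbing state. Let $T$ be the set sampled when $u=0$, and take $h$ from Lemma 4(a). The fixed points for $0$ and $he$ differ by at least $\beta b/(4\sqrt N)$. This gives (11) with $\theta=1/2$.

(ii) Let $t$ be the least integer with $\beta^t\le N^{-\theta}/2$. Consider the words $\omega$ of length $|\omega|\le t$ in the letters $1,\dots,m$. There are at most $N^C$ of them. Take independent copies $Y^{j,\omega}$ of $Y$ for $j\in Z$, and define

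$$A_j(\emptyset)=N^{-\theta},\qquad A_j(\omega k)=A_j(\omega)Y_k^{j,\omega},\qquad J(\omega)=\{j\in Z:A_j(\omega)\ge1\}.$$

Since $\mathbb EA_j(\omega)^{1/\theta}\le1/N$, each $j$ belongs to $J(\omega)$ with probability at most $1/N$, independently of the others. Hence $\mathbb P(|J(\omega)|\ge L)\le1/L!$. Take $L=\lceil\ln N\rceil$. For large $N$ we have $L!>N^C$, so we can fix an outcome with $|J(\omega)|\le L$ for all $\omega$.

The states are the pairs $(\omega,i)$ with $i\in J(\omega)\cup\{0\}$. They are located at $z_i$, where $z_0=0$. If $|\omega|<t$, then $P_k$ moves $(\omega,i)$ to each $(\omega k,i')$, $i'\in J(\omega k)$, with probability $1/L$, and to $(\omega k,0)$ with the remaining probability. If $|\omega|=t$, the next state is absorbing. The initial state is $(\emptyset,0)$.

Let $T$ be the set sampled for the constant payoff $x$, whose fixed point is constant. Take $j$ and $h$ from Lemma 4(b). Passing from $x$ to $x+he$ cannot decrease the fixed point, since $h\ge0$ at all locations. Let $D(\omega)\ge0$ be the increase, averaged over the states $(\omega,i)$ with the probabilities above. Then

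$$D(\omega)=\frac{b}{100L}\mathbf 1_{j\in J(\omega)}+f\bigl(x+\beta\,[D(\omega k)]_{k=1}^m\bigr)-f(x), \tag{12}$$

where $D=0$ for words longer than $t$.

Let $y^*\ge1$ bound the entries of $Y$, and put $a=b/(100Ly^*)$. By (8) and the bound on the kernels, $b\le C$, so $a\le1$ for large $N$. We claim that

$$D(\omega)\ge a\bigl(A_j(\omega)-\beta^{t-|\omega|}\bigr)\qquad\text{whenever }A_j(\omega)\le y^*.$$

We use backward induction on $|\omega|$. If $A_j(\omega)\ge1$, then (12) gives $D(\omega)\ge ay^*$, which is enough. If $A_j(\omega)<1$ and $|\omega|=t$, the claimed bound is negative. In the remaining case $A_j(\omega k)\le y^*$ for all $k$. The induction hypothesis, quasilinearity and (10) then give

$$D(\omega)\ge f\bigl(x+\beta aA_j(\omega)Y^{j,\omega}\bigr)-f(x)-a\beta^{t-|\omega|}\ge a\bigl(A_j(\omega)-\beta^{t-|\omega|}\bigr).$$

This proves the claim. As $J(\emptyset)$ is empty, the increase at the initial state is $D(\emptyset)\ge aN^{-\theta}/2$, which gives (11).

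(iii) By (i) we may assume that $\theta:=\ln(1/\beta)/\ln m<1/2$. Label the first $|Z|$ vertices of the $m$-ary tree, in breadth first order, by the elements of $Z$. Locate vertex $i$ at $z_i$. The matrix $P_k$ moves a vertex to its $k$th child, or to the absorbing state if that child has no label. The initial state is the root.

The sample set $T$ is now fixed. Take $j$ and $h$ from Lemma 4(b). Let $j_0,\dots,j_t=j$ be the path from the root, with steps $k_0,\dots,k_{t-1}$. Then $t\le1+\log_mN$. Put $a=b/(100(t+1))$ and

$$v=\frac ab\sum_{i<t}\varphi_{j_i}\xi^{k_i},\qquad u=v+\frac{he}{t+1}.$$

Both payoffs lie in $U_{2\sqrt m}$, and they agree on $T$. Both fixed points vanish off the path. At $j$ they equal $0$ and $a$, respectively. Since $f(a\xi^k+ye_k)=y$ for $y\in[0,a]$, each step towards the root multiplies them by $\beta$. At the root they differ by $a\beta^t\ge a\beta N^{-\theta}$, which gives (11). $\square$

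## 5 The Convex Case

We first show, for an arbitrary quasilinear $f$, that (7) holds uniformly when $0<\theta<\theta_f$. Lemma 1 supplies weights $w$ near each point of $\mathbb R^m$, but the relevant point $Q_u(s)$ depends on the unknown $u$. The main task is to remove this dependence.

Let $q=1/\theta$, fix $\kappa$ with $\kappa_f(\theta)<\kappa<1/\beta$, and put $\lambda=\beta\kappa$. By (3), all values of $Q_u$, $u\in U_R$, lie in a closed cube $X\subset\mathbb R^m$ which does not depend on $d$ or on the densities.

For $x\in X$ apply Lemma 1 to $\partial f(x)$. Mixing $w$ with a small multiple of $e/m$ gives a strictly positive $w^x\in\Delta$ for which the first inequality of the lemma holds with a constant below $\kappa$. The map $\partial f$ is upper semicontinuous, and $f(y)-f(y')=\langle g,y-y'\rangle$ for some generalized gradient $g$ on the segment $[y,y']$, see [6, Chapter 2]. Hence there is a $\rho_x>0$ such that

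$$|f(y)-f(y')|^q\le\kappa^q\sum_kw_k^x|y_k-y_k'|^q\qquad\text{if }|y-x|,\,|y'-x|\le2\rho_x .$$

Cover $X$ by finitely many open balls with centers $x$ and radii $\rho_x$, and let $\rho$ be the least radius. Average the vectors $w^x$ by a Lipschitz partition of unity on $X$. The last inequality is linear in $w^x$, so we get a Lipschitz map $w:X\to\Delta$, with entries bounded away from zero, such that

$$|f(y)-f(x)|\le\kappa|y-x|_{q,w(x)}\qquad\text{for }x\in X,\ |y-x|\le\rho .$$

Extend $w$ to $\mathbb R^m$ by projecting onto $X$. Each $\ln w_k$ is then Lipschitz on $\mathbb R^m$.

For any $u\in F_d^m$, let $\pi_t^u$ be the law at time $t$ of the chain of Section 3 with weights $w(Q_u(\cdot))$. If $u,v\in U_R$ and $\|Q_u-Q_v\|_\infty\le\rho$, then Lemma 3 applies to $D=|V_u-V_v|$ and $h=|u-v|$. It gives

$$|V_u(s)-V_v(s)|^q\le C\sum_{t\ge0}\lambda^t\int|u-v|^q\,d\pi_t^u . \tag{13}$$

The next lemma dominates all the $\pi_t^u$ by one measure, with a loss that is subexponential in $t$. We obtain this measure by letting the chain respond to a random Gaussian payoff. Comparing a Gaussian mixture with a fixed parameter by shifting the prior is a device from online learning, see [11].

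**Lemma 5** *There are probability measures $\bar\pi_t$ such that $\pi_t^u\le\exp(Ct^{2/3})\,\bar\pi_t$ for all $u\in U_R$ and $t\ge0$.*

**Proof:** The case $t=0$ is trivial. Let $t\ge1$ and $\eta=t^{-1/3}$. Let $(\psi_i)$ be an orthonormal basis of $F_d^m$. For each component $k$, the series $\sum_i\psi_{i,k}(x)^2$ converges to $K_d(x,x)$, uniformly by Dini's theorem. So there is an $I$ such that every $u\in U_R$ is within $\eta$, in the sup norm, of its projection $u'$ onto $\psi_1,\dots,\psi_I$. With independent standard normal $\xi_i$, put

$$\Xi=\sum_{i\le I}\xi_i\psi_i,\qquad \bar\pi_t=\mathbb E\,\pi_t^{\eta\Xi}.$$

Each component of $\Xi(x)$ is centered normal with variance at most $K_d(x,x)\le C$.

Fix $u\in U_R$, and put $z=u'+\eta\Xi$ and $B=|Q_z-Q_u|$. Then $B\le|z-u|+\beta\max_kE_kB$. Choose $a\ge1$ with $\beta m^{1/a}<1$, and let $B^*=\sup_x(\mathbb EB(x)^a)^{1/a}$, which is finite by (3). Bounding the maximum by the $\ell_a$ norm, we get $B^*\le C\eta+\beta m^{1/a}B^*$. Therefore

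$$\mathbb E|Q_z(x)-Q_u(x)|\le C\eta\qquad\text{for all }x\in S. \tag{14}$$

Fix a path $s_0,k_0,\dots,s_{t-1},k_{t-1},s_t$, and for any payoff $v$ let $W_v=\prod_{i<t}w_{k_i}(Q_v(s_i))$. Shifting the Gaussian density, and then using Jensen's inequality and (14), we find

$$\begin{aligned}
\mathbb EW_{\eta\Xi}&=\mathbb E\Bigl[W_z\exp\Bigl(-\frac{\langle u',\Xi\rangle}{\eta}-\frac{\|u'\|^2}{2\eta^2}\Bigr)\Bigr]\\
&\ge\exp\Bigl(\mathbb E\ln W_z-\frac{R^2}{2\eta^2}\Bigr)\ \ge\ W_u\exp\Bigl(-Ct\eta-\frac{R^2}{2\eta^2}\Bigr).
\end{aligned}$$

Thus $W_u\le\exp(Ct^{2/3})\,\mathbb EW_{\eta\Xi}$ on every path. Multiply by $\prod_{i<t}p_{k_i}(s_{i+1}|s_i)$, sum over the $k_i$, and integrate over $s_1,\dots,s_{t-1}$. $\square$

The measure $\sum_t\lambda^t\exp(Ct^{2/3})\bar\pi_t$ has finite mass, independent of $d$ and of the densities. Let $\mu$ be its normalization. Then (13) gives (7) whenever $\|Q_u-Q_v\|_\infty\le\rho$. By (3), any segment in $U_R$ can be cut into at most $C$ equal pieces whose endpoints satisfy this condition. Adding the estimates for the pieces proves that (7) holds uniformly. Theorem 1 now gives $p^{\rm non}\le P(\theta_f)$.

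We turn to the lower bound. If $\theta_f=1/2$, it is Theorem 2(i). Otherwise let $f$ be convex and $\theta_f<\theta<1/2$. Then $\beta\kappa(\theta,\partial f(x))>1$ for some $x$. For the vector $Y$ of Lemma 1, the subgradient inequality gives

$$f(x+\beta aY)-f(x)\ge\beta a\max_{g\in\partial f(x)}\langle g,Y\rangle\ge a .$$

By Theorem 2(ii), $p^{\rm ad}\ge P(\theta)$, and we let $\theta$ decrease to $\theta_f$.

Finally, let $\tilde f(x)=-f(-x)$. Its fixed point for the payoff $u$ is $-V_{-u}$, so it has the same exponents as $f$. It also has the same capacity, and this settles concave $f$. We have proved our first main result.

**Theorem 3** *For every quasilinear $f$ and every $\beta\in(0,1)$,*

$$\max(1,2p_\gamma)\le p^{\rm ad}\le p^{\rm non}\le P(\theta_f)\le P(\vartheta(m)).$$

*If $f$ is convex, concave or continuously differentiable, then*

$$p^{\rm ad}=p^{\rm non}=\frac1{r-\frac12+\theta_f}.$$

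In particular, no quasilinear function has a larger exponent than the maximum. For $p_\gamma\le1/2$ the smoothed Bellman operators have exponent $1$ for every $\beta$. The Bellman operator itself has exponent $1$ iff $m\beta^2\le1$, and its exponent tends to $2$ as $\beta\to1$. Every convex kink produces such a transition.

**Corollary 2** *Let $f$ be convex. The strong exponent equals $\max(1,2p_\gamma)$ iff $\beta\le1/\kappa_f(1/2)$. This holds for every $\beta$ iff $f$ is differentiable. Otherwise*

$$\theta_f\sim\frac{1-\beta}{\mathcal C_f}\qquad\text{as }\beta\to1,$$

*where $\mathcal C_f>0$ is the supremum of the Shannon capacities, in nats, of the channels $\partial f(x)$. For $p_\gamma=1$ the exponent is then asymptotic to $\mathcal C_f/(1-\beta)$.*

**Proof:** Only the asymptotic formula needs an argument. For a fixed $\nu$, divide the logarithm of the sum in (4) by $\theta$. By log-convexity, this quotient decreases as $\theta\downarrow0$ to the derivative at zero, which is the mutual information of $g$ and $k$. The quotients and their limit are continuous on the weakly compact set of probability measures on $\Delta$. By Dini's theorem the convergence is uniform, so $\theta^{-1}\ln\kappa_f(\theta)\downarrow\mathcal C_f$. Hence $\theta_f\to0$ as $\beta\to1$, and then $\ln\kappa_f(\theta_f)=\ln(1/\beta)$. $\square$

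## 6 Games

In a game, an upper bound on the value can be certified by fixing the strategy of the minimizer, and a lower bound by fixing that of the maximizer. Each bound involves the actions of only one player. This leads to a pointwise inequality (7) which is stronger than the uniform one.

For $B\subset\{1,\dots,m\}$ let $x^B$ equal $0$ on $B$ and $1$ elsewhere. Call $B$ a *block* of $f$ if $f(x^B+ae_k)=a$ for all $k\in B$ and $a\in[0,1]$.

**Definition 3:** A positively homogeneous quasilinear function $f$ is a *game function of order $c\ge2$* if:

1. There are Borel maps $g_1^\pm,\dots,g_c^\pm:\mathbb R^m\to\Delta$ such that, for all $x$ and $y$,
$$\min_i\langle g_i^-(x),y\rangle\le f(x+y)-f(x)\le\max_i\langle g_i^+(x),y\rangle .$$
2. Every index lies in a block of $f$, and $f$ or $\tilde f$ has a block with $c$ elements. $\square$

There are two principal examples.

1. *Shapley operators.* Let $m=m_1m_2$, and let $f(x)$ be the value of the $m_1\times m_2$ matrix game $x$, in which the row player maximizes. The order is $c=\max(m_1,m_2)$. Indeed, let $\chi(x)$ be the optimal column strategy of least Euclidean norm, which is a semialgebraic function of $x$. Then $f(x+y)\le f(x)+\max_i\sum_jy_{ij}\chi_j(x)$. An optimal row strategy gives the lower bound. The columns are blocks of $f$, and the rows are blocks of $\tilde f$.

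2. *Min–max functions.* Let $f$ be built from $x_1,\dots,x_m$ by minima and maxima, and let it depend on every variable. Write it in the normal forms
$$f(x)=\max_{A\in\mathcal A}\min_{k\in A}x_k=\min_{B\in\mathcal B}\max_{k\in B}x_k,$$
where no member of either family contains another member of that family. The order is the largest size of a member of $\mathcal A\cup\mathcal B$. For condition 1, take the unit vectors indexed by the first $B$, and by the first $A$, which attain the value at $x$. The members of $\mathcal B$ are blocks of $f$, and those of $\mathcal A$ are blocks of $\tilde f$.

Let $f$ be a game function of order $c$. Take $0<\theta<\vartheta(c)$, $q=1/\theta$ and $\kappa=c^\theta$, so that $\beta\kappa<1$. For a given $v$ put $w^\pm=c^{-1}\sum_ig_i^\pm(Q_v)$. By Jensen's inequality, for $y\ge0$,

$$\max_i\langle g_i^\pm(Q_v),y\rangle\le\Bigl(\sum_i\sum_kg_{i,k}^\pm(Q_v)\,y_k^q\Bigr)^{1/q}=\kappa|y|_{q,w^\pm}.$$

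Let $D^\pm=\max(0,\pm(V_u-V_v))$. Condition 1, with $x=Q_v$ and $x+y=Q_u$, gives

$$D^\pm\le\kappa\,\bigl|\,|u-v|\,e+\beta ED^\pm\bigr|_{q,w^\pm}.$$

Lemma 3 yields two measures which depend on $v$ but not on $u$. With their average as $\mu_v$, inequality (7) holds pointwise. By Theorem 1, $p^{\rm ad}\le P(\vartheta(c))$.

If $\vartheta(c)=1/2$, the matching lower bound is Theorem 2(i). Otherwise let $\theta=\vartheta(c)$. Replacing $f$ by $\tilde f$ if necessary, take a block $B$ with $c$ elements. Let $Y=e_k/\beta$ with $k$ uniform in $B$. Then $\mathbb EY_k^{1/\theta}\le\beta^{-1/\theta}/c=1$, and (10) holds at $x^B$. So Theorem 2(ii) gives $p^{\rm ad}\ge P(\vartheta(c))$.

For nonadaptive algorithms, Theorem 3 gives $p^{\rm non}\le P(\vartheta(m))$. Theorem 2(iii) gives equality, with $\xi^k=x^B$ for a block $B$ containing $k$. This proves our second main result.

**Theorem 4** *For a game function of order $c$ in $m$ variables,*

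$$p^{\rm ad}=\frac1{r-\frac12+\vartheta(c)},\qquad p^{\rm non}=\frac1{r-\frac12+\vartheta(m)}.$$

*Thus adaption lowers the strong exponent iff $c<m$ and $m\beta^2>1$.*

The gain is greatest for $p_\gamma=1$, as with the weights $\gamma_{d,j}=1/d$. The two exponents are then $\max(2,\ln c/\ln(1/\beta))$ and $\max(2,\ln m/\ln(1/\beta))$.

The number $m$ can be exponential in $c$, as Wegener's monotone address function [25] shows. Take $2\ell$ address variables, and one further variable for each $\ell$-element set of them. Let $\mathcal A$ consist of all sets of $\ell+1$ address variables, and of all sets of $\ell$ address variables together with their associated variable.

The members of $\mathcal B$ are the minimal sets which meet every member of $\mathcal A$. Such a set contains at least $\ell$ address variables. Any $\ell+1$ of them suffice, and exactly $\ell$ of them need only the variable associated with their complement. Hence $c=\ell+1$, while $m=2\ell+\binom{2\ell}{\ell}$. We obtain the following corollary.

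**Corollary 3** *Let $p_\gamma=1$. For Shapley's equation with $m_1=m_2\ge\beta^{-2}$ we have $p^{\rm non}=2p^{\rm ad}$. For every fixed $\beta$, the ratio $p^{\rm non}/p^{\rm ad}$ is unbounded over min–max functions.*

For quasilinear functions outside the classes of Theorems 3 and 4, we have only the bounds of Theorems 2 and 3. Theorem 4 shows that $P(\theta_f)$ cannot be the adaptive exponent in general.

## References

[1] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390, 2023.

[2] D. Belomestny, The cost of solving a discounted Bellman equation at one state, arXiv:2612.24076, 2026.

[3] R. L. Bray, A comment on "Using randomization to break the curse of dimensionality", *Econometrica* **90**, 1915–1929, 2022.

[4] S. Bubeck and R. Munos, Open loop optimistic planning, *Proc. COLT*, 2010.

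[5] C. Chow and J. Tsitsiklis, The complexity of dynamic programming, *J. Complexity* **5**, 466–488, 1989.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] I. Csiszár, Generalized cutoff rates and Rényi's information measures, *IEEE Trans. Inform. Theory* **41**, 26–34, 1995.

[8] M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63**, 113–134, 2023.

[9] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos and M. Valko, Planning in entropy-regularized Markov decision processes and games, *Proc. NeurIPS*, 2019.

[10] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, *Proc. COLT*, 1995. (Querying a certificate for the current guess, as in Theorem 1, is used there for finite classes.)

[11] S. Kakade and A. Ng, Online bounds for Bayesian algorithms, *Proc. NIPS*, 2004.

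[12] M. Kearns, Y. Mansour and A. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Machine Learning* **49**, 193–208, 2002.

[13] D. E. Knuth and R. W. Moore, An analysis of alpha-beta pruning, *Artificial Intelligence* **6**, 293–326, 1975.

[14] J. Long and J. Han, Perturbational complexity by distribution mismatch: a systematic analysis of reinforcement learning in reproducing kernel Hilbert space, arXiv:2111.03469, 2021.

[15] V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* **99**, 68–94, 1999.

[16] J. Matoušek, *Lectures on Discrete Geometry*, Springer, New York, 2002.

[17] R. Munos, Performance bounds in $L_p$-norm for approximate value iteration, *SIAM J. Control Optim.* **46**, 541–561, 2007.

[18] E. Novak and H. Woźniakowski, Intractability results for integration and discrepancy, *J. Complexity* **17**, 388–441, 2001.

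[19] J. Rust, Using randomization to break the curse of dimensionality, *Econometrica* **65**, 487–516, 1997.

[20] J. Rust, J. F. Traub and H. Woźniakowski, No curse of dimensionality for contraction fixed points even in the worst case, manuscript, December 1998. Revised as: Is there a curse of dimensionality for contraction fixed points in the worst case?, *Econometrica* **70**, 285–329, 2002.

[21] L. S. Shapley, Stochastic games, *Proc. Nat. Acad. Sci.* **39**, 1095–1100, 1953.

[22] I. H. Sloan and H. Woźniakowski, When are quasi-Monte Carlo algorithms efficient for high dimensional integrals?, *J. Complexity* **14**, 1–33, 1998.

[23] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, New York, 1988.

[24] G. W. Wasilkowski and H. Woźniakowski, Weighted tensor product algorithms for linear multivariate problems, *J. Complexity* **15**, 402–447, 1999.

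[25] I. Wegener, The critical complexity of all (monotone) Boolean functions and monotone graph properties, *Information and Control* **67**, 212–222, 1985.

[26] H. Yang, H.-D. Lim and D. Lee, Contraction-aligned analysis of soft Bellman residual minimization with weighted $L_p$-norm for Markov decision problem, arXiv:2604.06837, 2026.
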